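# Learning Mixtures of Deformable Bernoulli Templates by Triple Correlations with Performance Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbu, Wu and Wu [1] proved that two rounds of EM learn a mixture of Bernoulli templates when the templates are far apart and the training images are perfectly aligned. In this paper we remove both assumptions, for any fixed number of components. Before its cells are switched by noise, each image undergoes its own random elastic deformation, of known law, in which parts of all sizes are displaced. We show that every mixture of binary templates on $n$ cells can be recovered exactly from $(\ln n)^{O(1)}$ such images, in time $n(\ln n)^{O(1)}$. This holds at every fixed strength of deformation and every noise level below $1/2$. The templates are arbitrary: they may be periodic, or differ in a single cell. The proof rests on a dichotomy. Either the local spectrum of a template is nearly zero on a large set, and the next cell can be predicted from the preceding cells, or the next cell can be read from the norm of a matrix built from local triple correlations. We also show that the exponent of $\ln n$ must grow with the number of components.

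## 1 Introduction

Deformable templates have long been used to model images of objects [2]. In the Active Basis model [3] the sketches of a template shift locally, and in an And-Or graph [4] the parts of an object can move at every level of a hierarchy. Such models are usually learned by EM-type algorithms that alternate between aligning the images and averaging them. The theory of this learning problem is limited. Consistency is known for parametric models of fixed dimension [5], but it does not tell us how the number of images, or the computing time, grows with the size of the template.

For aligned images the situation is much better. Extending the work of Dasgupta and Schulman [6], Barbu, Wu and Wu [1] studied mixtures of binary templates whose cells are switched independently. They showed that a two-round EM algorithm does nearly as well as an oracle that knows the memberships, provided that the templates are well separated. Work on population recovery [7, 8] shows that separation is not needed for polynomial-time learning. All these results use the fact that a cell has the same meaning in every example.

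In this paper each example is deformed by a random flow of small moves. This is a lattice version of the construction of large deformations from small ones in pattern theory [9]. In our main example, square parts of every size are shifted at random. Two cells at distance $r$ are then pulled apart at a rate of order $\ln r$, which is also how the squared relative displacement grows in an elastic membrane. Each image carries on the order of $n$ hidden moves, and the typical displacement of a cell tends to infinity with $n$.

We ask whether the templates can still be recovered, cell for cell, from very few examples. Aligned examples allow this with $O(\ln n)$ images. Under deformation the mean image is blurred, and inverting the blur directly costs a power of $n$. We show that a power of $\ln n$ suffices for all templates. To our knowledge this is the first such guarantee under non-rigid deformation, even for a single template.

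Two lines of work are closest to ours. The first concerns random rigid shifts [10–13]. There the triple correlation, or its Fourier transform the bispectrum, is a classical tool [14]. The inversion guarantees in [11, 12] require non-vanishing Fourier coefficients, while [13] treats binary signals of fixed length as the noise grows. The second is trace reconstruction, where a binary string is deformed by random deletions [15–17]. A quasi-polynomial sample bound for arbitrary strings was obtained recently [18], and subexponential bounds for mixtures are given in [19]. Deletions are rougher than our deformations, and neither set of results implies the other.

We borrow from both lines. Deciding one symbol at a time by a linear program comes from [15]. The use of subharmonicity at the first point of disagreement comes from [16, 17, 20], and goes back to Szegő's prediction theory. Growing a list of prefixes comes from [7].

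The main difficulty is that only local statistics are cheap to estimate, and these need not determine the local pattern. Deep inside a large checkerboard, the examples say almost nothing about which squares are black. That information has to be carried in from the boundary, and it has to be carried without error, whatever the pattern is. We show that whenever the bispectrum cannot be inverted, the pattern can be continued exactly from what is already known.

Section 2 gives the model, the algorithm and the main theorem. Sections 3 and 4 state the results on which the theorem rests. Section 5 gives examples and lower bounds, and Section 6 discusses the limits of the result. The propositions and the lemma are proved in the appendix.

## 2 Triple correlations with performance guarantee

### 2.1 Model and algorithm

Let $\Lambda=\{1,\dots,N\}^d$ and $n=N^d$. For images $d=2$. A template is a function $\mathbf P:\mathbb Z^d\to\{0,1\}$ that vanishes outside $\Lambda$. We write $|s|$ for the maximum norm, and call two cells neighbors if their distance is 1.

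A *move* is a map $g:\mathbb Z^d\to\mathbb Z^d$, other than the identity, with $|g(s)-s|\le1$ for all $s$. It need not be one-to-one. Its *size* is one plus the diameter of $\{s:g(s)\ne s\}$. It *tears* $s$ from $s'$ if $g(s)-s\ne g(s')-s'$.

Let $\nu$ be a translation invariant measure on moves such that
$$\lambda=\nu\{g:g(0)\ne0\}<\infty .$$
During one unit of time, moves arrive as a Poisson process with intensity $\nu$. A point that starts at $s$ follows each move in turn and ends at $\varphi(s)$. It jumps at rate $\lambda$, so the deformation $\varphi$ is well defined.

**Definition 1.** The deformation is called *$\sigma$-elastic* if, for all neighbors $s,s'$ and all $D\ge1$,
$$\nu\{g:\ g\text{ has size at least }D\text{ and tears }s\text{ from }s'\}\le\sigma/D .$$

The boundary of a part of size $D$ is about a fraction $1/D$ of the part. So the definition allows every cell to be moved by a constant number of parts at each dyadic scale. The constant $\sigma$ need not be small. Translations of the whole image tear nothing and may occur at any rate.

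An example $\mathbf x\sim\mathbf P$ is generated by drawing $\varphi$, setting $\mathbf x(s)=\mathbf P(\varphi(s))$, and then switching every cell independently with probability $q<1/2$. We observe $m$ independent examples from a mixture of $k$ distinct templates $\mathbf P_1,\dots,\mathbf P_k$ with weights $w_i\ge w_{min}$. The memberships and the deformations are hidden, while $k$, $q$ and $\nu$ are given. The examples are defined on all of $\mathbb Z^d$, but only $\Lambda$ and a margin around it will be read.

Fix a window width $L$ and let $\psi(s)=\exp(-\|s\|^2/2L^2)$. The *local triple correlation* of $\mathbf P$ at a cell $t$ is the array
$$V_t^{\mathbf P}(a,b)=\sum_s\ \prod_{c\in(0,a,b)}\psi(s+c)\,\mathbf P(t+s+c),\qquad |a|,|b|\le2\ell,$$
where $\ell=\lceil L\ln L\rceil$ and the product has three factors. When $\mathbf P$ is drawn from the mixture, this is a random array $V_t$ with at most $k$ values.

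Order the cells lexicographically. The *prefix* of $\mathbf P$ at $t$ is its restriction to $\{s<t\}$. Section 4.3 describes a procedure READ that returns $\mathbf P(t)$ from this prefix and an approximation of $V_t^{\mathbf P}$. The algorithm uses READ to grow the binary tree of the prefixes of the templates.

> **Algorithm 1: Learning deformable Bernoulli templates**
>
> **Input:** Examples $\mathbf x_1,\dots,\mathbf x_m$ and the window width $L$.
>
> **Output:** Templates and weights.
>
> [1] Start with the tree that has only a root, and with an empty set $\mathcal T$ of branching cells. For each $t\in\Lambda$ in order, do Steps 2–5.
>
> [2] Estimate the moments of degree at most $2k$ of the random vector $V=(V_{t'})_{t'\in\mathcal T\cup\{t\}}$ (Section 4.1).
>
> [3] From the moments, compute a list of approximate values of $V$ (Section 4.2).
>
> [4] For each member of the list, walk from the root to a leaf, using READ to choose at every node that has two children. At the leaf, use READ to obtain a bit for the cell $t$.
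>
> [5] Give each leaf one child for each distinct bit obtained there. If some leaf gets two children, add $t$ to $\mathcal T$.
>
> [6] Output the leaves. Compute their weights from the last moments (Section 4.4).

### 2.2 Notation

The following symbols are used throughout.

- $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_1$ is the sum of absolute values.
- $C,C_1,\dots$ are constants that depend only on $d,k,\sigma$. The value of $C$ may change from line to line.
- $K=(4\ell+1)^d$, $\;p=K^9$ and $\eta=K^{-200}$. The array $V_t$ has $K^2$ entries, each in $[0,K]$.
- $\mathbf s=(s_1,\dots,s_j)$ is a tuple of cells, and $g\mathbf s=(g(s_1),\dots,g(s_j))$.
- A matrix indexed by tuples acts on bounded functions as column vectors and on summable functions as row vectors. The size of a row means its $\ell_1$ norm.

Running time counts arithmetic operations and look-ups of the rate at which moves in a given range of sizes displace given cells by given steps. Linear programs and matrix norms are needed only to inverse polynomial accuracy.

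### 2.3 Main result

**Theorem 1.** *There is a constant $C=C(d,k,\sigma)$ with the following property. Let $m$ examples be drawn from any mixture of $k$ distinct templates with weights at least $w_{min}$, and let $\delta\in(0,1)$. Suppose that:*

1. *The deformation is $\sigma$-elastic.*
2. *The window width satisfies $L\ge\max(C,\ \lambda,\ 1/w_{min})$.*
3. *The number of examples satisfies*
$$m\ge\frac{L^C}{(1-2q)^{12k}}\,\ln\frac{2n}{\delta}.$$

*Then with probability at least $1-\delta$, Algorithm 1 outputs exactly $\mathbf P_1,\dots,\mathbf P_k$, and their weights to within $1/L$, using at most $nmL^C$ operations.*

If no move has size greater than $n$, then $\lambda\le2\sigma\log_2(2n)$ by Prop. 1 below. This gives the result announced in the introduction.

**Corollary 1.** *Fix $d,k,\sigma,q,w_{min}$ and $\delta$. Under any $\sigma$-elastic deformation whose moves have size at most $n$, every mixture is recovered exactly, with probability at least $1-\delta$, from $(\ln n)^{O(1)}$ examples in time $n(\ln n)^{O(1)}$.*

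### 2.4 Sketch of the proof

Products of observed cells evolve under a Markov semigroup, which we run backwards. On a few nearby cells its generator is the sum of a rigid part and a tearing part. The rigid part is fast, but it is cheap to reverse on a smooth window. The tearing part has only logarithmic rate, so reversing it costs a power of $L$. This gives the moments of the local triple correlations, and the moments give their values.

Next, consider the spectrum of a windowed template. If it is tiny on a fifth of the frequencies, Jensen's formula shows that the prefix forces the next cell. Otherwise the bispectrum determines a matrix whose norm is the largest value of the windowed template. That value is 1 exactly when the central cell is on. Each decision is exact, so no error accumulates along the scan.

## 3 Basic facts

We begin with the rates at which cells are moved and torn.

**Proposition 1.** *For a $\sigma$-elastic deformation the following hold.*

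*a) Moves of size at least $D$ tear two cells at distance $r$ at rate at most $\sigma r/D$.*

*b) All moves together tear two cells at distance $r\ge1$ at rate at most $5\sigma\log_2(2r)$.*

*c) If no move has size greater than $n$, then $\lambda\le2\sigma\log_2(2n)$.*

For a tuple $\mathbf s$ of length $j$, define
$$F_{\mathbf P}(\mathbf s)=\prod_{i=1}^j\mathbf P(s_i),\qquad Y(\mathbf s)=\prod_{s\in\{s_1,\dots,s_j\}}\frac{\mathbf x(s)-q}{1-2q}.$$
In $Y$, a repeated cell is counted once. Define also
$$\mathcal Af(\mathbf s)=\int[f(g\mathbf s)-f(\mathbf s)]\,\nu(dg).$$

**Proposition 2.** *The rows of $\mathcal A$ have size at most $2j\lambda$. If $\mathbf x\sim\mathbf P$, then $|Y|\le(1-2q)^{-j}$ and $E[Y]=e^{\mathcal A}F_{\mathbf P}$.*

So $\langle he^{-\mathcal A},Y\rangle$ is an unbiased estimate of $\langle h,F_{\mathbf P}\rangle$ for every summable $h$. In general its magnitude is exponential in $\lambda$. The next lemma shows that a Gaussian window avoids this cost for rigid motion.

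**Lemma 1.** *Let $j,\kappa\ge1$ be integers and $L\ge12j\kappa$. Let $\mathcal S$ generate a random walk on $\mathbb Z^\kappa$ with steps $|v|\le1$ and total rate at most $jL$. Let $G(z)=\exp(-3\|z-z^0\|^2/2L^2)$ with $z^0\in\mathbb R^\kappa$. Then for $0\le u\le1$,*
$$|(Ge^{-u\mathcal S})(z)|\le c\,L^\kappa e^{-|z-z^0|/L},$$
*where $c$ depends only on $j$ and $\kappa$.*

## 4 Key steps of the proof

Throughout this section Conditions 1 and 2 of Theorem 1 hold. In particular, $L$ and $K$ exceed any constant that we need.

### 4.1 Undoing the deformation

**Proposition 3.** *Let $\epsilon\in(0,1)$ and $1\le J\le2k$. Take any cells $t_1,\dots,t_J$ and lags $|a_i|,|b_i|\le2\ell$. In $(L/\epsilon)^C$ operations one can compute a finitely supported function $W$ on tuples of length $3J$, with $\|W\|_1\le(L/\epsilon)^C$, such that for every template $\mathbf P$ and $\mathbf x\sim\mathbf P$,*
$$\Big|E\langle W,Y\rangle-\prod_{i=1}^JV_{t_i}^{\mathbf P}(a_i,b_i)\Big|\le\epsilon .$$

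The function $W$ does not depend on the template. Averaging $\langle W,Y\rangle$ over the examples therefore estimates a moment of the mixture. The bound is uniform in the cells $t_i$, which lets us match local variants that lie far apart in the image.

### 4.2 Separating the components

**Proposition 4.** *There is a constant $C_1$ with the following property. Let $V$ be a random vector in $[0,K]^M$, $M\le K^3$, that takes at most $k$ values, each with probability at least $1/K$. Suppose its moments of degree at most $2k$ are given to within $K^{-C_1}$. Then in $K^C$ operations one can compute a list of vectors such that, in the maximum norm:*

*a) every member of the list is within $\eta$ of a value of $V$;*

*b) every value of $V$ is within $\eta$ of a member of the list.*

The values of $V$ may be arbitrarily close to each other.

### 4.3 Reading one cell

Fix a template $\mathbf P$ and a cell $t$. We are given the prefix of $\mathbf P$ at $t$ and an array $\tilde V$ within $\eta$ of $V_t^{\mathbf P}$. Put
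$$f(s)=\psi(s)\mathbf P(t+s)\ \text{ for }|s|\le\ell,\qquad f(s)=0\ \text{ otherwise}.$$
Thus $f(s)$ is known for $s<0$, and we want $f(0)=\mathbf P(t)$.

The linear map $\iota(s)=\sum_is_i(4\ell+1)^{d-i}$ is one-to-one on $\{|s|\le\ell\}$. On that set $|\iota(s)|<K/4$, and $\iota(s)<0$ exactly when $s<0$. For frequencies $\xi,\chi\in\mathbb Z_p$ define
$$e_\xi(s)=e^{2\pi\mathrm i\,\xi\iota(s)/p},\qquad\hat f(\xi)=\sum_sf(s)e_\xi(s),$$
$$B(\chi,\xi)=\hat f(\chi)\hat f(\xi)\overline{\hat f(\chi+\xi)},\qquad\tilde B(\chi,\xi)=\sum_{a,b}\tilde V(a,b)e_\chi(a)e_\xi(b).$$
Here $B$ is the bispectrum and $\tilde B$ is its estimate. The set of weak frequencies is
$$Z=\{\xi:|\tilde B(\xi,0)|\le2K^{-21}\}.$$

**Proposition 5.** *We have $|\tilde B-B|\le2K^{-198}$ everywhere. Moreover:*

*a) If $\xi\in Z$, then $|\hat f(\xi)|\le\frac32K^{-7}$.*

*b) If $\xi\notin Z$, then $|\hat f(\xi)|\ge K^{-11}$, and $\rho(\xi)=|\tilde B(\xi,0)|^{1/2}|\tilde B(0,0)|^{-1/6}$ approximates $|\hat f(\xi)|$ with relative error at most $CK^{-177}$.*

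When many frequencies are weak, READ predicts the cell from the prefix.

**Proposition 6.** *Suppose $|Z|\ge p/5$. Consider the linear program in the variables $f'(s)\in[0,1]$, $|s|\le\ell$, with constraints*
$$f'(s)=f(s)\ \text{ for }s<0,\qquad|\mathrm{Re}\,\hat f'(\xi)|,\ |\mathrm{Im}\,\hat f'(\xi)|\le2K^{-7}\ \text{ for }\xi\in Z .$$
*It is feasible, and for every solution the integer nearest to $f'(0)$ is $\mathbf P(t)$.*

When $|Z|<p/5$, READ builds a $p\times p$ matrix. For every $\xi$, fix a decomposition $\xi=\xi'+\xi''$ with $\xi',\xi''\notin Z$. One exists because $2|Z|<p$. For a pair $(\xi,\zeta)$, the five frequencies
$$(\theta_1,\dots,\theta_5)=(-\xi',\,-\xi'',\,\xi-\zeta,\,\zeta',\,\zeta'')$$
sum to zero. Choose $\chi_0$ so that the closed path $\chi_i=\chi_{i-1}+\theta_i$ avoids $Z$. This is possible because $5|Z|<p$. Set
$$\tilde{\mathbf M}(\xi,\zeta)=\frac{1}{p\,\rho(\xi')\rho(\xi'')\rho(\zeta')\rho(\zeta'')}\prod_{i=1}^5\frac{\tilde B(\chi_{i-1},\theta_i)}{\rho(\chi_i)^2}.\tag{1}$$

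**Proposition 7.** *Suppose $|Z|<p/5$. Then $\mathbf P(t)=1$ if and only if $\|\tilde{\mathbf M}\|>1-K^{-3}$.*

In both cases READ returns $\mathbf P(t)$ after $K^C$ operations.

### 4.4 Growing the templates

The main theorem now follows by induction along the scan.

*Proof of Theorem 1.* Let $\epsilon=K^{-\max(C_1,\,203k)}$. For $t\in\Lambda$, let $\mathcal T_t$ be the set of cells before $t$ at which some two of the true templates first differ. A tree with $k$ leaves has at most $k-1$ branching nodes, so $|\mathcal T_t|\le k-1$. These sets are not random.

Consider all moments of degree at most $2k$ of $(V_{t'})_{t'\in\mathcal T_t\cup\{t\}}$, for all $t$. There are at most $nL^C$ of them. Estimate each by the sample mean of the statistic of Prop. 3 with bias $\epsilon/2$. By Prop. 2 the statistic is bounded by $L^C(1-2q)^{-6k}$. By Hoeffding's inequality and Condition 3, with probability at least $1-\delta$ all these estimates have error at most $\epsilon$. Assume that this event occurs.

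Suppose that when the scan reaches $t$, the tree is the tree of the true prefixes. This holds at the first cell, because all templates vanish outside $\Lambda$. Then $\mathcal T=\mathcal T_t$. The vector $V$ has at most $kK^2\le K^3$ entries, and each of its values has probability at least $w_{min}\ge1/K$. So Prop. 4 applies.

Let a member of the list be within $\eta$ of the value of $V$ for $\mathbf P_i$. By Props. 6 and 7, its walk follows $\mathbf P_i$ at every branching node and then produces the bit $\mathbf P_i(t)$. By Prop. 4a), only true prefixes are added. By Prop. 4b), all of them are added. This completes the induction, so the output is exact.

For the weights, let $\mathbf P_i$ and $\mathbf P_{i'}$ first differ at $t$. They have the same prefix at $t$, and READ cannot return two answers on one input. So some entry of $V_t$ differs by more than $\eta$ between them. Take the affine function of this entry that is 1 for $\mathbf P_i$ and 0 for $\mathbf P_{i'}$, and multiply these functions over $i'\ne i$. The product has expectation $w_i$, and its coefficients have total absolute value at most $(2K/\eta)^k$. Substituting the estimated moments gives $w_i$ with error at most $\epsilon(2K/\eta)^k\le1/L$.

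Each cell costs at most $mL^C$ operations, since a walk needs to visit only the branching nodes. $\Box$

## 5 Examples

The constants in Theorem 1 are too large for a numerical study to be informative. We illustrate it instead on specific deformations, and show what cannot be improved.

### 5.1 Parts of all sizes

For $0\le i\le\log_2N$, every cube $Q$ of side $2^i$, and each of the $2d$ signed coordinate vectors $v$, let the move $g(s)=s+v\mathbf 1_Q(s)$ occur at rate $\beta2^{-id}$. The smallest moves perturb single cells, much as in the Active Basis model. The larger ones shift whole parts.

At most $2d\,2^{i(d-1)}$ cubes of side $2^i$ contain exactly one of two given neighbors. Summing over $2^i\ge D$ shows that the deformation is $8d^2\beta$-elastic. So Corollary 1 applies for every fixed $\beta$.

In the plane there is a version in which no cell is lost. For $i\ge1$, split a square of side $2^i$ into concentric rings and advance every ring clockwise by one cell. Let this occur at rate $\beta4^{-i}$ for each square. These moves are bijections, and they tear only along the sides and diagonals of the square. The deformation is therefore $O(\beta)$-elastic.

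### 5.2 Large displacements

Theorem 1 remains true if we add to $\nu$ any translation invariant measure that tears neighbors at rate at most $L^{-C}$, provided that its jumps are counted in $\lambda$. It suffices to count all the new moves as large in the proof of Prop. 3, where $D\le L^C$.

For instance, cubes of side $N$ may displace each cell at rate $N^c$, for a small constant $c>0$. The displacement is then a power of the image size, and the number of examples is still polynomial in $\lambda$.

### 5.3 Lower bounds

Let $\lambda_1$ be the rate at which a cell steps by the first coordinate vector. In both examples of Section 5.1, $\lambda_1$ is of order $\ln n$.

**Proposition 8.** *a) Suppose that all moves are bijections and $N\ge2k$. Any method that recovers every $k$-component mixture with $w_{min}\ge4^{-k}$, with probability at least $2/3$, needs*
$$m\ge\tfrac13(\lambda_1/k)^{k-1/2}.$$

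*b) If $\lambda_1$ is sufficiently large and $N\ge\lambda_1$, there are two distinct templates whose mean images are within $\exp(-c\lambda_1^{1/5})$ of each other in $\ell_1$. Here $c>0$ is an absolute constant.*

By part a), a power of $\ln n$ is the right form of the answer, and the power must grow with $k$. In particular, for $k\ge2$ the $O(\ln n)$ examples that suffice for aligned images are not enough. By part b), inverse polynomial accuracy in the mean image does not determine even a single template. Both constructions use the standard device of matching moments.

## 6 Discussion

We have shown that elastic deformation costs only a polylogarithmic factor in learning a fixed number of Bernoulli templates, with no condition on the templates. The binary values and the blank background both matter to the proof. The background starts the scan, and rounding removes the error of each prediction before the next one is made.

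The result has three limitations. First, the law of the deformation and the noise level must be known. Second, our exponent grows at least exponentially with $k$, while the lower bound grows linearly. For many aligned and well separated templates, the guarantee of [1] is better. Third, we do not cover additive Gaussian displacement fields, or deformations in which tearing grows as a power of the distance. The deformation enters the proof only through Prop. 3, so the theorem extends to any model for which that proposition holds.

## Appendix: Proofs

*Proof of Prop. 1.* a) Join the two cells by a path of $r$ steps between neighbors. A move that tears the ends must tear one of the steps.

b), c) Let $D$ be a power of 2. A move with size in $[D,2D)$ that displaces $s$ fixes every cell at distance $2D$ from $s$. By a), such moves have rate at most $2\sigma$. Summing over $D\le n$ gives c).

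A move that tears two cells displaces one of them. So the classes with $D<r$ contribute at most $4\sigma\lceil\log_2r\rceil$ to the rate in b). The remaining moves have size at least $r$ and contribute at most $\sigma$. $\Box$

*Proof of Prop. 2.* A tuple that follows the moves is a Markov chain with generator $\mathcal A$ and jump rate at most $j\lambda$. Given $\varphi$, the factors of $Y(\mathbf s)$ are independent with means $\mathbf P(\varphi(s))$, and each is bounded by $1/(1-2q)$. Since $\mathbf P^2=\mathbf P$, we get $E[Y(\mathbf s)\mid\varphi]=F_{\mathbf P}(\varphi\mathbf s)$. Now take the expectation over $\varphi$. $\Box$

*Proof of Lemma 1.* Fix $z$. Choose $\theta$ to be a signed coordinate vector divided by $L$, with $\theta\cdot(z-z^0)=|z-z^0|/L$. For $\omega\in[-\pi,\pi]^\kappa$ put
$$\hat G(\omega)=\sum_yG(y)e^{(\theta+\mathrm i\omega)\cdot(y-z^0)}.$$
Poisson summation gives
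$$|\hat G(\omega)|\le\Big(\frac{2\pi L^2}3\Big)^{\kappa/2}e^{1/6}\sum_{y\in\mathbb Z^\kappa}e^{-L^2\|\omega+2\pi y\|^2/6}\le cL^\kappa e^{-L^2\|\omega\|^2/6}.$$
The last step uses $(\omega_i+2\pi y_i)^2-\omega_i^2\ge4\pi^2|y_i|(|y_i|-1)$.

Let $\lambda_v$ be the rate of the step $v$. Applying $e^{-u\mathcal S}$ multiplies the transform by $\exp\big(u\sum_v\lambda_v(1-e^{(\theta+\mathrm i\omega)\cdot v})\big)$. We have
$$\mathrm{Re}\,(1-e^{(\theta+\mathrm i\omega)\cdot v})=(1-e^{\theta\cdot v})+e^{\theta\cdot v}(1-\cos\omega\cdot v)\le\frac1L+2\kappa\|\omega\|^2 .$$
So the multiplier has modulus at most $\exp(j+2j\kappa L\|\omega\|^2)\le\exp(j+L^2\|\omega\|^2/6)$. The transform of $Ge^{-u\mathcal S}$ is therefore bounded by $ce^jL^\kappa$. By Fourier inversion, so is $|(Ge^{-u\mathcal S})(z)|\,e^{\theta\cdot(z-z^0)}$. $\Box$

*Proof of Prop. 3.* Let $j=3J$. For $z=(z_1,\dots,z_J)\in\mathbb Z^{dJ}$, give the tuple $(z_i,z_i+a_i,z_i+b_i)_{i\le J}$ the weight
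$$h=\prod_i\psi(z_i-t_i)\,\psi(z_i+a_i-t_i)\,\psi(z_i+b_i-t_i),$$
and let $h=0$ on all other tuples. The quantity to be estimated is $\langle h,F_{\mathbf P}\rangle$. Completing the square gives
$$h=c_0\exp(-3\|z-z^0\|^2/2L^2),\qquad c_0\le1,\qquad z_i^0=t_i-(a_i+b_i)/3 .$$

**1. Grouping.** Let $r_0=\lceil\ell/\epsilon\rceil$ and $r_{i+1}=r_i^A$, where the constant $A$ is chosen in part 4. At level $i$, join two of $t_1,\dots,t_J$ if their distance is at most $r_i$. The number of connected components is nonincreasing and lies between 1 and $J$. So for some $i<J$, the components at levels $i$ and $i+1$ agree.

Call these components groups, and put $r=r_i$ and $D=r^A$. Each group has diameter at most $Jr$, and different groups are more than $D$ apart. Choose one of the $t_i$ in each group as its reference cell. Assign the $i$-th triple of entries of a tuple to the group of $t_i$. Let $R(\mathbf s)$ be the largest distance from an entry of $\mathbf s$ to the reference cell of its group.

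**2. A simpler generator.** Call a move small if its size is less than $D/2$, and large otherwise. Let $g_\Gamma\mathbf s$ be the result of applying $g$ only to the entries of the group $\Gamma$. Let $\bar g\mathbf s$ be the result of translating every group by the displacement of its reference cell under $g$. Define
$$\mathcal A_0f(\mathbf s)=\sum_\Gamma\int_{\text{small}}[f(g_\Gamma\mathbf s)-f(\mathbf s)]\,\nu(dg)+\int_{\text{large}}[f(\bar g\mathbf s)-f(\mathbf s)]\,\nu(dg).$$
Its jump rate is at most $j\lambda$.

Suppose $R(\mathbf s)\le D/4$. Entries of different groups are then more than $D/2$ apart, so a small move affects at most one group. Small moves thus contribute equally to $\mathcal A$ and $\mathcal A_0$. For a large move, $g\mathbf s=\bar g\mathbf s$ unless it tears an entry from its reference cell. By Prop. 1a) this has rate at most $2j\sigma R(\mathbf s)/D$. If instead $R(\mathbf s)>D/4$, we bound the row of $\mathcal A-\mathcal A_0$ by $4j\lambda\le4jL$. In both cases
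$$\sum_{\mathbf s'}|(\mathcal A-\mathcal A_0)(\mathbf s,\mathbf s')|\le CL\,R(\mathbf s)/D.\tag{2}$$

**3. Running it backwards.** Obtain $\mathcal S$ from $\mathcal A_0$ by replacing $g_\Gamma$ with the translation of $\Gamma$ by the displacement of its first entry. Put $\mathcal E=\mathcal A_0-\mathcal S$.

Since $\nu$ is translation invariant, $\mathcal S$ is a linear combination, with constant coefficients, of operators that translate the groups. For the same reason $\mathcal E$ commutes with all these operators. Hence
$$e^{-u\mathcal A_0}=e^{-u\mathcal S}e^{-u\mathcal E}.$$

A move contributes to $\mathcal E$ only if it tears two entries of one group. Write $R=R(\mathbf s)$. By Prop. 1b), row $\mathbf s$ of $\mathcal E$ has size at most $C_2\ln(2+R)$. Each application of $\mathcal E$ increases $R$ by at most 1. Using $x^i/i!\le2^{-i}e^{2x}$, we get for $0\le u\le1$
$$\begin{aligned}\sum_{\mathbf s'}|e^{-u\mathcal E}(\mathbf s,\mathbf s')|(1+R(\mathbf s'))&\le\sum_{i\ge0}\frac{(C_2\ln(2+R+i))^i}{i!}(1+R+i)\\&\le\sum_{i\ge0}2^{-i}(2+R+i)^{2C_2+1}\le C(2+R)^{2C_2+1}.\end{aligned}$$

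The operator $\mathcal S$ preserves the lags $a_i,b_i$, and it acts on $z$ as a random walk of total rate at most $jL$. Lemma 1 gives $|he^{-u\mathcal S}|\le CL^{dJ}e^{-|z-z^0|/L}$. On these tuples $R\le|z-z^0|+Cr$. Summing over $z$ and using $r\ge L$, we obtain
$$\sum_{\mathbf s}|(he^{-u\mathcal A_0})(\mathbf s)|\,(1+R(\mathbf s))\le r^{C_3}\qquad(0\le u\le1),\tag{3}$$
where $C_3$ does not depend on $A$.

**4. The bias.** Let $W_0=he^{-\mathcal A_0}$. Differentiating $he^{-u\mathcal A_0}e^{u\mathcal A}$ in $u$ gives
$$W_0e^{\mathcal A}-h=\int_0^1he^{-u\mathcal A_0}(\mathcal A-\mathcal A_0)e^{u\mathcal A}\,du .$$
The matrix $e^{u\mathcal A}$ is stochastic, so it does not increase the $\ell_1$ norm of a row vector. Take $A=C_3+4$. By (2) and (3),
$$\|W_0e^{\mathcal A}-h\|_1\le CLr^{C_3-A}\le r^{-2}\le\epsilon/2 .$$
By Prop. 2 and $0\le F_{\mathbf P}\le1$, the bias of $\langle W_0,Y\rangle$ is at most $\epsilon/2$. Also $\|W_0\|_1\le r^{C_3}\le r_0^{C_3A^J}\le(L/\epsilon)^C$.

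**5. Truncation.** Let $I=\lceil L^2/\epsilon\rceil$. Define $W$ as we defined $W_0$, but restrict $h$ to $|z-z^0|\le I$ and stop the exponential series at degree $I$. The rows of $\mathcal A_0$ have size at most $2jL$, so
$$\|W-W_0\|_1\le CL^{dJ}\big(e^{-I^2/L^2}e^{2jL}+2^{-I}e^{4jL}\big)\le\epsilon/2 .$$
Only tuples whose entries lie within $CI$ of the cells $t_i$ occur in the computation. So it takes $(L/\epsilon)^C$ operations. $\Box$

*Proof of Prop. 4.* We isolate a value by reweighting with the square of a polynomial, a standard step in the method of moments. Put
$$\eta_1=\eta/K^2,\qquad\tau=(\eta_1/2)^{2k}/(2K),\qquad\eta_2=\tau\eta K^{-k-3}.$$
Consider every product $Q(v)$ of at most $k-1$ factors $v_c-\alpha$, where $c$ is a coordinate and $\alpha\in[0,K]$ is a multiple of $\eta_2$. There are at most $K^C$ such products. Write $E_Q[\,\cdot\,]=E[Q(V)^2\,\cdot\,]/E[Q(V)^2]$.

The given moments provide plug-in estimates of the mass $E[Q(V)^2]$, the mean $E_QV$ and the variance $E_Q\|V-E_QV\|^2$. The coefficients of $Q^2$ have total absolute value at most $(2K)^{2k}$, and $\tau\ge K^{-C}$. So for large $C_1$ the error in the mass is at most $\tau/2$. Whenever the true mass is at least $\tau/2$, the errors in the mean and the variance are at most $\eta^2/16$.

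Put the estimated mean on the list if the estimated mass is at least $\tau$ and the estimated variance is at most $\eta^2/8$.

a) For an accepted $Q$ the true variance is less than $\eta^2/4$. So some value of $V$ is within $\eta/2$ of $E_QV$, and hence within $\eta$ of the listed vector.

b) Fix a value $v$. For every value $v'$ with $|v'-v|>\eta_1$, choose $c$ with $|v'_c-v_c|>\eta_1$ and choose $\alpha$ within $\eta_2$ of $v'_c$. Let $Q$ be the product of these factors. Then $|Q(v)|\ge(\eta_1/2)^k$, so the mass is at least $2\tau$. Also $|Q(v')|\le\eta_2K^k$ for each such $v'$. Therefore
$$E_Q\|V-v\|^2\le K^3\eta_1^2+\frac{\eta_2^2K^{2k+5}}{2\tau}\le\frac{\eta^2}{16}.$$
Thus $Q$ is accepted, and its estimated mean is within $\eta$ of $v$. $\Box$

*Proof of Prop. 5.* Since $\iota$ is linear, expanding the product gives
$$B(\chi,\xi)=\sum_{|a|,|b|\le2\ell}e_\chi(a)e_\xi(b)\sum_sf(s)f(s+a)f(s+b).$$
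The inner sum differs from $V_t^{\mathbf P}(a,b)$ by at most $3\sum_{|s|>\ell}\psi(s)\le CL^de^{-(\ln L)^2/4}\le\eta$. There are $K^2$ pairs $(a,b)$, so $|\tilde B-B|\le2K^2\eta$.

As $f\ge0$, we have $|\hat f(\xi)|\le\hat f(0)\le K$ and $B(\xi,0)=|\hat f(\xi)|^2\hat f(0)$. If $\xi\in Z$, then $|\hat f(\xi)|^3\le B(\xi,0)\le3K^{-21}$, which gives a).

If $\xi\notin Z$, then $B(0,0)\ge B(\xi,0)\ge K^{-21}$, so $|\hat f(\xi)|^2\ge K^{-22}$. Both values of $B$ are estimated with relative error at most $2K^{-177}$. Since $|\hat f(\xi)|=B(\xi,0)^{1/2}B(0,0)^{-1/6}$, this gives b). $\Box$

*Proof of Prop. 6.* By Prop. 5a), $f$ is a solution. Let $f'$ be any solution, and put
$$H(z)=\sum_{|s|\le\ell}(f(s)-f'(s))\,z^{\iota(s)}.$$
The terms with $s<0$ vanish, so $H$ is a polynomial and $H(0)=\mathbf P(t)-f'(0)$. On the unit circle $|H|\le K$ and $|H'|\le K^2$.

For $\xi\in Z$ we have $|H(e^{2\pi\mathrm i\xi/p})|\le5K^{-7}$. On the arc of length $2\pi/p$ centered at this point, $|H|\le5K^{-7}+\pi K^2/p\le9K^{-7}$. These arcs cover at least a fifth of the circle. By Jensen's formula,
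$$|H(0)|\le\exp\Big(\frac1{2\pi}\int_0^{2\pi}\ln|H(e^{\mathrm i\omega})|\,d\omega\Big)\le(9K^{-7})^{1/5}K^{4/5}<\frac12 .\qquad\Box$$

*Proof of Prop. 7.* Let $\mathbf M$ be the matrix (1) with $B$ in place of $\tilde B$ and $|\hat f|$ in place of $\rho$. Since $\chi_5=\chi_0$,
$$\prod_{i=1}^5B(\chi_{i-1},\theta_i)=\prod_{i=1}^5\hat f(\theta_i)\,|\hat f(\chi_i)|^2 .$$
Put $U(\xi)=\hat f(\xi')\hat f(\xi'')/|\hat f(\xi')\hat f(\xi'')|$. Using $\hat f(-\xi)=\overline{\hat f(\xi)}$, we obtain
$$\mathbf M(\xi,\zeta)=\overline{U(\xi)}\;\frac{\hat f(\xi-\zeta)}p\;U(\zeta).$$
The matrix in the middle equals $\sum_sf(s)v_sv_s^*$, where $v_s=(p^{-1/2}e_\xi(s))_\xi$. The numbers $\iota(s)$, $|s|\le\ell$, are distinct modulo $p$, so these vectors are orthonormal. Since $|U|=1$, it follows that
$$\|\mathbf M\|=\max_sf(s).$$
This equals 1 if $\mathbf P(t)=1$. Otherwise it is at most $e^{-1/(2L^2)}\le1-K^{-2}$.

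It remains to compare $\tilde{\mathbf M}$ with $\mathbf M$. The numerator in (1) has five factors with $|B|\le K^3$, so by Prop. 5 its error is at most $CK^{12-198}$. Apart from $p$, the denominator has 14 factors. Their true product is at least $K^{-154}$, and it is estimated with relative error at most $CK^{-177}$. Finally $|p\mathbf M(\xi,\zeta)|\le K$. Hence every entry of $p(\tilde{\mathbf M}-\mathbf M)$ is at most $CK^{-32}$ in modulus, and $\|\tilde{\mathbf M}-\mathbf M\|\le CK^{-32}$. The threshold $1-K^{-3}$ therefore separates the two cases. $\Box$

*Proof of Prop. 8.* Let $\mu$ be the law of $\varphi(0)$, and let $\Delta$ be the difference operator in the first coordinate. By Fourier inversion and $1-\cos\omega\ge2\omega^2/\pi^2$, a Poisson law of mean $y$ has largest probability at most $\sqrt{\pi/(8y)}$. It is unimodal, so its first difference has $\ell_1$ norm at most $\sqrt{2/y}$. The law $\mu$ has $j$ convolution factors that are Poisson laws of mean $\lambda_1/j$ on the first axis. Hence
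$$\|\Delta^j\mu\|_1\le(2j/\lambda_1)^{j/2}.\tag{4}$$

a) Take $2k$ consecutive cells in the first direction, numbered $i=0,\dots,2k-1$. Give the template whose only 1 is at cell $i$ the weight $\binom{2k-1}i/4^{k-1}$. The even indices form one mixture and the odd indices form another.

The map $\varphi$ is one-to-one, and by translation invariance each cell has one preimage on average. So each cell has exactly one preimage almost surely. Before switching, an example is thus a single 1 whose offset is the negative of a draw from $\mu$. By (4), the total variation distance between the two laws of an example is at most
$$2^{-(2k-1)}\|\Delta^{2k-1}\mu\|_1\le(k/\lambda_1)^{k-1/2}.$$
To succeed with probability $2/3$ on both mixtures, $m$ times this distance must be at least $1/3$.

b) Let $j=\lfloor(\lambda_1/1000)^{1/5}\rfloor$ and $J=j^3\le N$. For large $j$, the vector of power sums of orders $0,\dots,j-1$ of a subset of $\{0,\dots,J-1\}$ takes at most $J^{j^2}<2^J$ values. So two distinct subsets have the same power sums. Place them on a line of $\Lambda$ in the first direction.

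The difference of their generating polynomials is $(1-z)^jQ(z)$. Dividing by $(1-z)^j$ shows that the $i$-th coefficient of $Q$ is at most $\binom{i+j}j$ in modulus. So $\|Q\|_1\le\binom J{j+1}\le(ej^2)^{j+1}$. The mean image is $q+(1-2q)\sum_v\mu(v)\mathbf P(s+v)$. By (4), the two mean images differ in $\ell_1$ by at most
$$ej^2\,(2e^2j^5/\lambda_1)^{j/2}\le e^{-j}$$
for large $j$. $\Box$

## References

[1] A. Barbu, T. Wu and Y. N. Wu. Learning mixtures of Bernoulli templates by two-round EM with performance guarantee. *Electron. J. Stat.* 8, 3004–3030, 2014.

[2] Y. Amit, U. Grenander and M. Piccioni. Structural image restoration through deformable templates. *J. Amer. Statist. Assoc.* 86, 1991.

[3] Y. N. Wu, Z. Si, H. Gong and S.-C. Zhu. Learning active basis model for object detection and recognition. *Int. J. Comput. Vis.* 90, 2010.

[4] S.-C. Zhu and D. Mumford. A stochastic grammar of images. *Found. Trends Comput. Graph. Vis.* 2, 2006.

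[5] S. Allassonnière, Y. Amit and A. Trouvé. Towards a coherent statistical framework for dense deformable template estimation. *J. R. Stat. Soc. B* 69, 2007.

[6] S. Dasgupta and L. Schulman. A two-round variant of EM for Gaussian mixtures. *UAI*, 2000.

[7] Z. Dvir, A. Rao, A. Wigderson and A. Yehudayoff. Restriction access. *ITCS*, 2012.

[8] A. De, M. Saks and S. Tang. Noisy population recovery in polynomial time. *FOCS*, 2016.

[9] G. Christensen, R. Rabbitt and M. Miller. Deformable templates using large deformation kinematics. *IEEE Trans. Image Process.* 5, 1996.

[10] J. Bigot and S. Gadat. A deconvolution approach to estimation of a common shape in a shifted curves model. *Ann. Statist.* 38, 2010.

[11] A. Perry, J. Weed, A. Bandeira, P. Rigollet and A. Singer. The sample complexity of multi-reference alignment. arXiv:1707.00943.

[12] T. Bendory, N. Boumal, C. Ma, Z. Zhao and A. Singer. Bispectrum inversion with application to multireference alignment. *IEEE Trans. Signal Process.* 66, 2018.

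[13] E. Abbe, J. Pereira and A. Singer. Sample complexity of the Boolean multireference alignment problem. *ISIT*, 2017.

[14] A. Lohmann, G. Weigelt and B. Wirnitzer. Speckle masking in astronomy: triple correlation theory and applications. *Applied Optics* 22, 1983.

[15] T. Holenstein, M. Mitzenmacher, R. Panigrahy and U. Wieder. Trace reconstruction with constant deletion probability and related results. *SODA*, 2008.

[16] F. Nazarov and Y. Peres. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. *STOC*, 2017.

[17] A. De, R. O'Donnell and R. Servedio. Optimal mean-based algorithms for trace reconstruction. *STOC*, 2017.

[18] OpenAI. A latest-anchor induction with spectrally compact masks for worst-case trace reconstruction. Preprint, github.com/openai/math, 2026.

[19] S. Narayanan. Improved algorithms for population recovery from the deletion channel. arXiv:2004.06828.

[20] P. Borwein and T. Erdélyi. Littlewood-type problems on subarcs of the unit circle. *Indiana Univ. Math. J.* 46, 1997.
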